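\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}

\title{Sums of $k$ Acyclic Monotone Operators\\ Are Not Closed Under Addition for Any $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Answering a question of Borwein and Wiersma, Shugart showed that a sum of two acyclic monotone operators need not be acyclic. We show that for every $k$, some smooth operator on $\R^3$ is a sum of $k$ acyclic monotone operators and of no fewer. Dimension three is optimal: a $C^1$ monotone operator on the plane is either a sum of two acyclic operators or not a finite sum of them, and we determine which. The same dichotomy holds for gradients of $C^2$ convex functions in every dimension.
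\end{abstract}

\section{Introduction}\label{sec:intro}

An operator $F$ on $\R^d$ is \emph{monotone} if $\ip{w-w'}{z-z'}\ge0$ whenever $w\in F(z)$ and $w'\in F(z')$. A maximally monotone operator $S$ with domain $\R^d$ is \emph{acyclic} if an identity $S=\partial h+T$, with $h$ convex and $T$ monotone, forces $h$ to be affine. These operators are the remainders in Asplund's theorem~\cite{asplund}, which splits a maximally monotone map $\R^d\to\R^d$ into the gradient of a convex function and an acyclic part. Borwein and Wiersma~\cite{bw} gave an explicit nonlinear acyclic operator, Bauschke, Wang and Yao~\cite{bwy} studied linear relations, and Lee, Ryu and Yun~\cite{lry} computed the decomposition of a nonlinear saddle operator.

Borwein and Wiersma~\cite[p.\,960]{bw} asked whether addition preserves acyclicity. Shugart~\cite{shugart} showed that it does not, by exhibiting two acyclic operators on $\R^2$ that add up to a nonconstant gradient. To our knowledge this is the strongest earlier result on the question. It leaves open which operators are sums of acyclic ones, and how many summands they need. Define the \emph{acyclic length}
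\[
\ell(F)=\inf\{k\ge1:\ F=S_1+\dots+S_k\text{ with every $S_j$ acyclic}\}\in\{1,2,\dots,\infty\}.
\]
Shugart's theorem says that the value $2$ is attained. We prove the following.
\begin{itemize}
\item Every finite value is attained by a $C^\infty$ operator on $\R^d$, for each $d\ge3$ (Theorem~\ref{thm:main}). Hence there is no $k$ for which the sums of $k$ acyclic operators are closed under addition. The case $k=1$ is the question of Borwein and Wiersma.
\item If $F$ is monotone and $C^1$, and either $d=2$ or $F$ is a gradient, then $\ell(F)\le2$ unless $F$ is essentially one-dimensional, in which case $\ell(F)=\infty$ (Theorem~\ref{thm:two}). Thus what Shugart found for one convex function holds for every nonaffine $C^2$ convex function that is not of the form $\varphi(\ip{e}{z})+\ip{p}{z}$. Also, for $d\ge2$, every strongly monotone $C^1$ operator is a sum of two acyclic operators that are as smooth as it is.
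\item This dichotomy fails without smoothness. Subdifferentials of piecewise affine convex functions on $\R^2$ attain every finite length (Theorem~\ref{thm:polyhedral}).
\end{itemize}
The proofs do not use the existence or uniqueness of Asplund decompositions.

\section{Preliminaries}\label{sec:prelim}

Let $\M_d$ be the set of maximally monotone operators with domain $\R^d$. We use the following standard facts; see~\cite{aa} and~\cite[Chapter 12]{rw}. The set $\M_d$ is closed under addition and contains all continuous monotone maps on $\R^d$. Its members are locally bounded and single-valued almost everywhere, and those that are single-valued everywhere are continuous. A monotone map on a dense subset of $\R^d$ has a unique maximally monotone extension, which lies in $\M_d$. We therefore regard members of $\M_d$ as vector fields defined almost everywhere.

If a continuous $F$ is a sum of monotone operators, then their maximal extensions also sum to $F$. So the summands are automatically single-valued, maximal and continuous.

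For a locally integrable field $T$, let $\E T=\frac12(DT+DT^\top)$, in the sense of distributions. We write $\preceq$ for the semidefinite order; a positive semidefinite distribution is a matrix-valued measure. The entries $E_{ij}$ of $\E T$ satisfy
\begin{equation}\label{eq:second}
\partial_j\partial_lT_i=\partial_jE_{il}+\partial_lE_{ij}-\partial_iE_{jl}.
\end{equation}
Hence $\E T=0$ exactly when $T$ is \emph{skew-affine}, that is, a skew-symmetric linear map plus a constant. For $d=2$ we also have the Saint-Venant identity
\begin{equation}\label{eq:sv}
\partial_2^2E_{11}-2\partial_1\partial_2E_{12}+\partial_1^2E_{22}=0 .
\end{equation}
We say that $T$ \emph{dominates} a convex function $h:\R^d\to\R$ if $D^2h\preceq\E T$. The next four lemmas are elementary, and we include their proofs for completeness.

\begin{lemma}[Differential form of the definitions]\label{lem:diff}
A locally integrable field $T$ agrees almost everywhere with a member of $\M_d$ if and only if $\E T\succeq0$. An operator $S\in\M_d$ is acyclic if and only if every convex function that it dominates is affine.
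\end{lemma}
\begin{proof}
For smooth fields the first claim follows by integrating along segments. The general case follows by mollification, which preserves both conditions and converges almost everywhere and in distributions. If $S=\partial h+T$ with $T$ monotone, then $h$ is finite and $S-\nabla h$ is monotone on a set of full measure, so $D^2h\preceq\E S$. Conversely, if $D^2h\preceq\E S$, then $S-\nabla h$ defines some $T\in\M_d$, and $S=\partial h+T$.
\end{proof}

In particular, neither acyclicity nor $\ell$ changes under positive scaling or addition of a skew-affine map.

\begin{lemma}[Inactive variables]\label{lem:inactive}
Let $1\le r\le d$ and write points as $(x,y)\in\R^r\times\R^{d-r}$. If $T\in\M_d$ and $\E T$ vanishes outside its upper left $r\times r$ block, then $T(x,y)=(T_0(x),0)$ up to a skew-affine map, where $T_0\in\M_r$. Moreover, $\ell(T)=\ell(T_0)$.
\end{lemma}
\begin{proof}
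By~\eqref{eq:second}, $\partial_j\partial_lT=0$ for $j,l>r$. So $\E T$ is affine in $y$, and being positive semidefinite, it is independent of $y$. Now~\eqref{eq:second} shows that $\partial_jT_i$ is constant whenever $\max(i,j)>r$. These constants are antisymmetric in $(i,j)$, which gives the stated form.

Any $N$ with $0\preceq N\preceq\E T$ vanishes outside the same block. Taking $N=D^2h$ shows that $T$ and $T_0$ dominate the same functions, up to linear functions of $y$. So $T$ is acyclic if and only if $T_0$ is. Taking $N=\E S$ shows that all of this applies to each monotone summand $S$ of $T$. Hence decompositions of $T$ and of $T_0$ into acyclic operators correspond, up to skew-affine maps.
\end{proof}

\begin{lemma}[The active subspace of a convex function]\label{lem:active}
Let $h:\R^d\to\R$ be convex with locally Lipschitz gradient. There are a subspace $V$, a convex function $h_0$ on $V$ and a vector $p$ such that $h(x+y)=h_0(x)+\ip{p}{y}$ for $x\in V$ and $y\in V^\perp$, and such that, if $V\ne\{0\}$, then $D^2h_0\succ0$ on a subset of $V$ of positive measure.
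\end{lemma}
\begin{proof}
Let $V$ be parallel to the affine hull of the range of $\nabla h$. This gives the formula for $h$. The range of $\nabla h$ lies between the convex set $\operatorname{dom}h^*$ and its relative interior~\cite[Theorems 23.4 and 23.5]{rock}. So $\nabla h_0(V)$ has nonempty interior in $V$. By the area formula, $\det D^2h_0$ cannot vanish almost everywhere.
\end{proof}

\begin{lemma}[One flat line makes all parallel lines flat]\label{lem:line}
Let $F:\R^d\to\R^d$ be monotone and $e\in\R^d$. If $t\mapsto\ip{F(z+te)}{e}$ is constant for one $z$, then it is constant for every $z$.
\end{lemma}
\begin{proof}
After translating and subtracting a constant, $\ip{F(te)}{e}=0$ for all $t$. Monotonicity then gives $\ip{F(te)}{w}+t\ip{F(w)}{e}\le\ip{F(w)}{w}$ for all $w$ and $t$. Adding the cases $w=z+se$ and $w=-z$ shows that $t\ip{F(z+se)+F(-z)}{e}$ is bounded above in $t\in\R$. So $\ip{F(z+se)}{e}=-\ip{F(-z)}{e}$ for every $s$.
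\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Every length occurs}\label{sec:every}

Let $J$ be the rotation of $\R^2$ by $\pi/2$. For $z\in\R^2$ put
\[
R(z)=|z|^2\bigl(z+\sqrt3\,Jz\bigr),\qquad a(z)=\sqrt3\,z+Jz .
\]
Using $|z|^2I=zz^\top+(Jz)(Jz)^\top$, one finds $\E R=aa^\top$. For a constant $\alpha$ and smooth functions $\beta,\gamma$ on $\R$, define a field on $\R^2\times\R$ by
\[
P[\alpha,\beta,\gamma](z,t)=\Bigl(\alpha R(z)+2\Bigl(\int_0^t\beta\Bigr)Jz,\ \ \sqrt3\,\beta(t)|z|^2+\int_0^t\gamma\Bigr).
\]
It depends linearly on $(\alpha,\beta,\gamma)$, and
\begin{equation}\label{eq:EP}
\E P[\alpha,\beta,\gamma]=\begin{pmatrix}\alpha\,aa^\top&\beta a\\ \beta a^\top&\gamma+\sqrt3\,\beta'|z|^2\end{pmatrix}.
\end{equation}
If $b$ is smooth and nondecreasing, then $S_b=P[1,b,b^2]$ is monotone, because
\begin{equation}\label{eq:ESb}
\E S_b=\binom ab\binom ab^{\!\top}+\sqrt3\,b'(t)|z|^2\,e_3e_3^\top .
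\end{equation}
Fix a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,-\frac23]$ and $1$ on $[-\frac13,\infty)$. Set
\begin{equation}\label{eq:Fk}
F_k=S_{b_1}+\dots+S_{b_k},\qquad b_j(t)=\theta(t-j).
\end{equation}

\begin{theorem}[Main result]\label{thm:main}
For every $k\ge1$, the $C^\infty$ operators $S_{b_1},\dots,S_{b_k}$ in~\eqref{eq:Fk} are acyclic, and $\ell(F_k)=k$. Consequently, for all $d\ge3$ and $k\ge1$, the set of sums of $k$ acyclic monotone operators on $\R^d$ is not closed under addition, and this is witnessed by $C^\infty$ operators.
\end{theorem}

The idea is that a decomposition of $F_k$ into $n$ acyclic operators yields $n$ weighted nondecreasing functions of $t$, with prescribed first and second moments at $t=0,\dots,k$. These moments force each function to rise from $0$ to $1$ in a single step, and there are $k$ steps to fill. Two lemmas produce the functions.

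\begin{lemma}[Summands of $R$]\label{lem:R}
If $T\in\M_2$ and $\E T\preceq Caa^\top$ for a constant $C$, then $T-\alpha R$ is skew-affine for some constant $\alpha\ge0$.
\end{lemma}
\begin{proof}
We have $\E T=\alpha(z)aa^\top$ with $0\le\alpha\le C$, and must show that $\alpha$ is constant. Write $Ja(z)=Kz$, where $K=\sqrt3J-I$. Identity~\eqref{eq:sv} says that, for all test functions $\zeta$,
\[
0=\int\alpha\,\ip{D^2\zeta\,Kz}{Kz}\,dz=\int\alpha\,(X^2-Y)\zeta\,dz,\qquad X=Kz\cdot\nabla,\quad Y=K^2z\cdot\nabla .
\]
Here $K^2=-2I-2\sqrt3J$, so $X$ and $Y$ have divergences $-2$ and $-4$. Thus $(X-2)^2\alpha+(Y-4)\alpha=0$. In the coordinates $z=e^s(\cos\phi,\sin\phi)$ this reads
\[
\bigl(-\partial_s+\sqrt3\,\partial_\phi\bigr)^2\alpha+\bigl(2\partial_s-6\sqrt3\,\partial_\phi\bigr)\alpha=0\qquad\text{on }\R^2 .
\]
The symbol $-(\xi_1-\sqrt3\xi_2)^2+2i(\xi_1-3\sqrt3\xi_2)$ vanishes only at the origin. So the Fourier transform of the bounded function $\alpha(s,\phi)$ is supported at the origin. Hence $\alpha$ is a bounded polynomial, and therefore constant.
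\end{proof}

\begin{lemma}[Acyclic summands of $P$]\label{lem:P}
Let $F=P[\alpha_0,\beta_0,\gamma_0]$, and let $T\in\M_3$ be acyclic with $\E T\preceq\E F$. There are a constant $\alpha\ge0$ and a continuous nondecreasing function $c:\R\to\R$ such that, for every open interval $I$ on which $\beta_0$ is constant,
\[
\E T=\alpha\binom{a(z)}{c(t)}\binom{a(z)}{c(t)}^{\!\top}\qquad\text{almost everywhere on }\R^2\times I .
\]
\end{lemma}
\begin{proof}
Since $T$ is a monotone summand of $F$, it is continuous. By~\eqref{eq:EP} and $0\preceq\E T\preceq\E F$, there are measurable functions $\alpha,\beta,\Gamma$ of $(z,t)$ with
\begin{equation}\label{eq:ET}
\E T=\begin{pmatrix}\alpha\,aa^\top&\beta a\\ \beta a^\top&\Gamma\end{pmatrix},\qquad
0\le\alpha\le\alpha_0,\quad 0\le\Gamma\le\gamma_0+\sqrt3\,\beta_0'|z|^2,\quad\beta^2\le\alpha\Gamma .
\end{equation}
In particular, $|\beta|=O(1+|z|)$ locally uniformly in $t$. Write $T=(H,f)$, with $H$ taking values in $\R^2$. For each $t$, both $H(\cdot,t)$ and $\alpha_0R-H(\cdot,t)$ are monotone. By Lemma~\ref{lem:R}, $\alpha$ depends only on $t$ and
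\[
H(z,t)=\alpha(t)R(z)+\omega(t)Jz+m(t),
\]
where the coefficients $\alpha,\omega,m$ are continuous.

Mollify $T$ in the variable $t$ only, and keep the same notation for the moment. This preserves the form of $H$, the form of the matrix in~\eqref{eq:ET}, and the growth bound on $\beta$. For each $t$, the off-diagonal block now gives
\begin{equation}\label{eq:mixed}
\nabla_zf=2\beta a-\alpha'R-\omega'Jz-m'.
\end{equation}
So $f(\cdot,t)$ is locally Lipschitz. Its tangential derivative has mean zero on the circle $|z|=\rho$. For almost every $\rho$, \eqref{eq:mixed} therefore gives $\sqrt3\,\alpha'\rho^3+\omega'\rho=O(\rho+\rho^2)$. Letting $\rho\to\infty$ yields $\alpha'=0$.

Next pair~\eqref{eq:mixed} with $Kz=Ja$. Since $\ip{Kz}{Jz}=\sqrt3|z|^2$ and $\ip{Kz}{z}=-|z|^2$, the function
\[
z\mapsto f(z,t)-\tfrac{\sqrt3}2\,\omega'(t)|z|^2+\ip{m'(t)}{z}
\]
has zero derivative along the field $Kz$. It is thus constant on the spirals $\tau\mapsto e^{\tau K}z$. These all converge to the origin, so the function equals $f(0,t)$. Substituting into~\eqref{eq:mixed} gives $\beta=\omega'/2$. Together with $\Gamma=\partial_tf$, this shows that
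\begin{equation}\label{eq:form}
\alpha\text{ is constant},\qquad\beta=\beta(t),\qquad\Gamma=\gamma(t)+\ip{v(t)}{z}+\sqrt3\,\beta'(t)|z|^2
\end{equation}
for some functions $\gamma$ and $v$.

Now remove the mollification. The symmetric gradients converge in $L^1_{\rm loc}(\R^3)$, so the coefficients $\alpha,\beta,\gamma,v,\beta'$ converge in $L^1_{\rm loc}(\R)$. Hence~\eqref{eq:form} holds for $T$ itself, with $\beta$ locally absolutely continuous. Since $\Gamma\ge0$ for large $|z|$, we have $\beta'\ge0$. Put $c=\beta/\alpha$ if $\alpha>0$. If $\alpha=0$, then $\beta=0$ by~\eqref{eq:ET}, and we put $c=0$.

Suppose that $\beta_0$ is constant on $I$. For almost every $t\in I$, the function $\Gamma(\cdot,t)$ is bounded by~\eqref{eq:ET}, so it equals $\gamma(t)$. Thus on $\R^2\times I$,
\[
\E T=\alpha\binom ac\binom ac^{\!\top}+(\gamma-\alpha c^2)\,e_3e_3^\top,\qquad\gamma-\alpha c^2\ge0 .
\]
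It follows that $T$ dominates a convex function $h(t)$ with $h''=(\gamma-\alpha c^2)\mathbf 1_I$. Acyclicity forces $\gamma=\alpha c^2$ almost everywhere on $I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the acyclicity of $S_b$, for any smooth nondecreasing $b$. Let $S_b$ dominate $h$. Then $\nabla h$ is locally Lipschitz; let $V$ be the subspace from Lemma~\ref{lem:active}. By~\eqref{eq:ESb}, the vector $(Kz,0)$ lies in the kernel of $D^2h(z,t)$ almost everywhere. So it is orthogonal to $V$ for a set of $z$ of positive measure. As $K$ is invertible, $V\subseteq\R e_3$, and $h=h_0(t)$ up to an affine function. Testing $D^2h\preceq\E S_b$ on the vector $(-ba/|a|^2,1)$ gives $h_0''(t)\le\sqrt3\,b'(t)|z|^2$ almost everywhere. Letting $z\to0$ shows that $h$ is affine. Hence $S_b$ is acyclic and $\ell(F_k)\le k$.

For the lower bound, let $F_k=T_1+\dots+T_n$ with every $T_m$ acyclic. We have $F_k=P[k,\beta_0,\gamma_0]$ with $\beta_0=\sum_jb_j$ and $\gamma_0=\sum_jb_j^2$. Both functions are identically $i$ near each integer $i\in\{0,\dots,k\}$. Let $\alpha_m,c_m$ be given by Lemma~\ref{lem:P} for $T_m$, and discard the indices with $\alpha_m=0$. Comparing with~\eqref{eq:EP} and using the continuity of $c_m$, we get
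\[
\sum_m\alpha_m=k,\qquad\sum_m\alpha_mc_m(i)=\sum_m\alpha_mc_m(i)^2=i\qquad(i=0,\dots,k).
\]
The case $i=0$ gives $c_m(0)=0$. The case $i=k$ gives $\sum_m\alpha_m(1-c_m(k))^2=0$, so $c_m(k)=1$. Since $c_m$ is nondecreasing, $0\le c_m(i)\le1$. But $\sum_m\alpha_mc_m(i)(1-c_m(i))=0$, so every $c_m(i)$ is $0$ or $1$. The sets $M_i=\{m:c_m(i)=1\}$ are nested, and $\sum_{m\in M_i}\alpha_m=i$. Therefore
\[
\emptyset=M_0\subsetneq M_1\subsetneq\dots\subsetneq M_k,
\]
and $n\ge k$.

Since $0$ is acyclic, the sums of $k$ acyclic operators are the operators with $\ell\le k$. This set contains $F_k$ and $S_{b_{k+1}}$, but not their sum $F_{k+1}$. Lemma~\ref{lem:inactive} carries the examples to every $d\ge3$.
\end{proof}

\subsection{When two summands suffice}\label{sec:two}

We next show that $C^1$ operators with $2<\ell<\infty$ can be neither planar, nor gradients, nor strongly monotone. For a $C^1$ monotone map $F:\R^d\to\R^d$, let $r(F)$ be the dimension of the span of the ranges of all the matrices $\E F(z)$.

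\begin{theorem}[Two summands or none]\label{thm:two}
Let $F:\R^d\to\R^d$ be monotone and $C^1$, and let $r=r(F)$. If $r=0$, then $F$ is acyclic. If $r=1$, then $\ell(F)=\infty$. Suppose that $r\ge2$ and that at least one of the following holds:
\begin{enumerate}
\item[\rm(a)] $F$ is a gradient;
\item[\rm(b)] $r=2$;
\item[\rm(c)] $\E F(z)$ has rank $r$ for almost every $z$.
\end{enumerate}
Then $\ell(F)\le2$. More precisely, for each $\epsilon>0$ there is a locally Lipschitz field $u$, with $|u|\le\epsilon$ and with $\|Du\|\le3\|\E F\|$ almost everywhere, such that $\frac12(F+u)$ and $\frac12(F-u)$ are acyclic monotone operators. In case {\rm(c)}, $u$ can be taken $C^\infty$.
\end{theorem}

In particular, for every convex $g\in C^2(\R^d)$,
\[
\ell(\nabla g)=\begin{cases}
1&\text{if $g$ is affine},\\
\infty&\text{if $g$ is nonaffine and of the form }\varphi(\ip ez)+\ip pz,\\
2&\text{otherwise.}
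\end{cases}
\]

Write $A=\E F$ and $\Omega=\{z:A(z)\succ0\}$, an open set. Call a locally Lipschitz field $u$ \emph{admissible} if $-A\preceq\E u\preceq A$ and $\|Du\|\le3\|A\|$ almost everywhere. Then $F\pm u$ are monotone, and any convex $h$ dominated by either one satisfies $D^2h\preceq2A$. We choose $u$ so that each of $A\pm\E u$ nearly annihilates the tangent of a zigzag curve. The gradient of a dominated function is then nearly constant along that curve, and convexity makes the function nearly affine on the convex hull.

\begin{lemma}[Flattening on a cube]\label{lem:cube}
Let $d\ge2$ and $\epsilon>0$. Let $Q$ be a closed cube, and let $U\subseteq\Omega$ be an open set that contains each edge of $Q$ up to a set of length zero. There is an admissible $u\in C_c^\infty(U;\R^d)$ with $|u|\le\epsilon$ and the following property. If $\sigma\in\{-1,1\}$ and $h$ is a convex function with
\[
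D^2h\preceq2A\ \text{ on }\R^d,\qquad D^2h\preceq A+\sigma\E u\ \text{ on }U,
\]
then $h$ is uniformly within $\epsilon$ of an affine function on $Q$.
\end{lemma}
\begin{proof}
Let $\Lambda$ be the total length of the edges, and let $M$ bound $\|A\|$ within distance $1$ of $Q$. Fix $\eta\in(0,1)$. On compact subsets of $U$, the field $A$ is uniformly continuous and uniformly positive definite. So we can cover the edges, up to total length $\eta$, by finitely many disjoint closed subsegments $I_i$ with the following property: they have disjoint open neighborhoods $U_i\subseteq U$, within distance $1$ of $Q$, such that
\[
A_i\preceq A\preceq(1+\eta)A_i\quad\text{on }U_i
\]
for constant matrices $A_i\succ0$. By rounding a sawtooth, choose a smooth $1$-periodic function $s$ with $s(0)=0$, $|s'|\le1-\eta$ and $\int_0^1(1-s'^2)\le3\eta$.

We define $u$ on each $U_i$ separately. Write $I_i=\{p+tv:0\le t\le L\}$ with $|v|=1$, and let $\lambda=\ip{A_iv}{v}\le M$. As $d\ge2$, there is a vector $w$ with $\ip{A_iv}{w}=0$ and $\ip{A_iw}{w}=\lambda$. Put $\xi=A_iv/\lambda$. Take $\chi\in C_c^\infty(U_i)$ with $0\le\chi\le1$ and $\chi=1$ near $I_i$. With $\delta=L/n$ for a large integer $n$, set
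\[
u(z)=2\delta\,\chi(z)\,s\bigl(\ip{\xi}{z-p}/\delta\bigr)\,A_iw .
\]
Then $u=O(\delta)$ and $Du=2\chi s'\,(A_iw)\xi^\top+O(\delta)$. We have $|A_iw|\,|\xi|\le\|A_i\|$. Bessel's inequality for the inner product defined by $A_i$ gives, for every vector $e$,
\[
2\,|\ip{A_iw}{e}\ip{\xi}{e}|\le\frac{\ip{A_iw}{e}^2+\ip{A_iv}{e}^2}{\lambda}\le\ip{A_ie}{e}.
\]
Since $|s'|\le1-\eta$, the field $u$ is admissible and $|u|\le\epsilon$ once $n$ is large.

Consider the curve
\[
z(t)=p+tv-\sigma\delta\,s(t/\delta)\,w,\qquad0\le t\le L .
\]
It joins the endpoints of $I_i$, and $\ip{\xi}{z(t)-p}=t$. For large $n$ it lies in the interior of $\{\chi=1\}$, for both signs $\sigma$. Its velocity is $\dot z=v-\sigma s'w$. So along the curve, $B=A+\sigma\E u$ satisfies $\|B\|\le2M$ and
\[
\ip{B\dot z}{\dot z}\le(1+\eta)\lambda(1+s'^2)-2\lambda s'^2\le M(1-s'^2+2\eta).
\]
The right side has mean at most $5M\eta$ over $[0,L]$.

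Let $h$ be as in the statement. Matrices $0\preceq N\preceq B$ satisfy $|Ne|^2\le\|B\|\ip{Be}{e}$. Apply this to the mollifications of $D^2h$ and $B$, integrate along the curve, and pass to the limit using the continuity of $\nabla h$ and $B$. With the Cauchy--Schwarz inequality, this gives
\[
|\nabla h(p+Lv)-\nabla h(p)|\le\int_0^L\sqrt{\|B\|\ip{B\dot z}{\dot z}}\,dt\le LM\sqrt{10\eta}.
\]
On the uncovered parts of the edges, $\nabla h$ is $2M$-Lipschitz. Hence the values of $\nabla h$ at any two vertices of $Q$ differ by at most $\eta'=M(\Lambda\sqrt{10\eta}+2\eta)$.

Subtract from $h$ its tangent affine function at a vertex $z_0$. Then $h\ge0$, and each vertex $z$ satisfies $h(z)\le\ip{\nabla h(z)}{z-z_0}\le\eta'\operatorname{diam}Q$. By convexity the same upper bound holds on all of $Q$. It suffices to choose $\eta$ with $\eta'\operatorname{diam}Q\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
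If $r=0$, then $\E F=0$ and $F$ is acyclic. Otherwise rotate coordinates and use Lemma~\ref{lem:inactive} to replace $F$ by the first $r$ components of $x\mapsto F(x,0)$. This preserves (a), (b) and (c), so we may assume $r=d$. Equivalently,
\begin{equation}\label{eq:nokernel}
\text{no vector $e\ne0$ satisfies $A(z)e=0$ for all $z$.}
\end{equation}
If $d=1$, every member of $\M_1$ is a subdifferential, so the acyclic ones are constant. As $F$ is nonconstant, $\ell(F)=\infty$. From now on $d\ge2$.

Suppose we are given closed cubes $Q_1,Q_2,\dots$ and pairwise disjoint open sets $U_n\subseteq\Omega$, where $U_n$ contains the edges of $Q_n$ up to length zero. Let $u_n$ be given by Lemma~\ref{lem:cube} with tolerance $\epsilon/n$, and let $u=\sum_nu_n$. The supports are disjoint, so this series converges uniformly, and $\sum_nDu_n$ converges pointwise and locally boundedly. Hence $u$ is admissible, $|u|\le\epsilon$, and $u=u_n$ on $U_n$.

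Let $h$ be dominated by $F+u$ or by $F-u$. Then $\nabla h$ is locally Lipschitz, and $h$ is within $\epsilon/n$ of an affine function on $Q_n$. Considering the second differences $h(z+e)-2h(z)+h(z-e)$, we conclude that
\begin{equation}\label{eq:exhaust}
\text{$h$ is affine on the union of any increasing subsequence of the cubes $Q_n$.}
\end{equation}
We now choose the cubes so that $h$ must be affine on $\R^d$.

\emph{Case (c).} Here $\Omega$ has full measure. By Fubini's theorem there is a point $p$ such that all edges of the cubes $Q_n=p+[-n,n]^d$ lie in $\Omega$ up to length zero. Take
\[
U_n=\Omega\cap\{z:n-\tfrac12<|z-p|_\infty<n+\tfrac12\}.
\]
The series for $u$ is locally finite, so $u$ is smooth. By~\eqref{eq:exhaust}, $h$ is affine.

\emph{Cases (a) and (b).} Up to a null set, $\Omega$ is a countable union of disjoint open cubes contained in $\Omega$. Exhaust each of them by a strictly increasing sequence of concentric closed cubes, and surround their boundaries by disjoint open shells inside the open cube. Enumerate all these closed cubes and shells as $Q_n$ and $U_n$. (If $\Omega$ is empty, take $u=0$.) By~\eqref{eq:exhaust}, $D^2h=0$ almost everywhere on $\Omega$.

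Suppose that $h$ is not affine, and take $V\ne\{0\}$ and $h_0$ from Lemma~\ref{lem:active}. By Fubini's theorem there is an $x\in V$ with $D^2h_0(x)\succ0$ such that, for almost every $y\in V^\perp$,
\[
x+y\notin\Omega\qquad\text{and}\qquad D^2h_0(x)\oplus0\preceq2A(x+y).
\]
Both conditions are closed in $y$, so they hold for all $y\in V^\perp$. By the first, $A(x+y)$ has a nontrivial kernel. By the second, this kernel lies in $V^\perp$. In particular, $V^\perp\neq\{0\}$.

In case (b), $V^\perp$ is then a line $\R e$, and $A(x+te)e=0$ for all $t$. In case (a), write $F=\nabla g$. The convex function $g(x+\cdot)$ on $V^\perp$ has singular Hessian everywhere, so by Lemma~\ref{lem:active} it is affine along some direction $e\ne0$. In both cases $\ip{F(x+te)}{e}$ is constant in $t$. Lemma~\ref{lem:line} now gives $\ip{A(z)e}{e}=0$, and hence $A(z)e=0$, for every $z$. This contradicts~\eqref{eq:nokernel}.
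\end{proof}

\subsection{Piecewise affine functions on the plane}\label{sec:poly}

Finally, we show that smoothness cannot be dropped from Theorem~\ref{thm:two}, even for subdifferentials on $\R^2$. Fix $k\ge2$. For $1\le j\le k$, let $p_j:\R\to[0,1]$ be the continuous function that equals $1$ at $j$ and $0$ at the other points of $\{1,\dots,k\}$, is affine between consecutive integers, and is constant on $(-\infty,1]$ and on $[k,\infty)$. Then $\sum_jp_j=1$. Let $\mu_j^\pm$ be the positive and negative parts of the finitely supported measure $p_j''$, and choose $\varphi_j$ with $\varphi_j''=\mu_j^+$. Writing $y_+=\max(y,0)$, define
\[
g_k(x,y)=\sum_{j=1}^k\varphi_j(x)+y_++(k-1)(y-1)_+ .
\]

\begin{theorem}[Every length occurs for subdifferentials]\label{thm:polyhedral}
The piecewise affine convex function $g_k$ satisfies $\ell(\partial g_k)=k$.
\end{theorem}
\begin{proof}
The measure $D^2g_k$ is diagonal, with entries $\sum_j\mu_j^+\otimes dy$ and $dx\otimes(\delta_0+(k-1)\delta_1)$. These are mutually singular, so every $N$ with $0\preceq N\preceq D^2g_k$ is diagonal too.

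For the upper bound, put $q(y)=y_+-(y-1)_+\in[0,1]$ and define almost everywhere
\[
T_j(x,y)=\bigl(\varphi_j'(x)-p_j'(x)q(y),\ \ p_j(x)q'(y)+\mathbf 1_{\{y>1\}}\bigr).
\]
Then $\E T_j$ is diagonal, with nonnegative entries
\[
\mu_j^+\otimes(1-q)\,dy+\mu_j^-\otimes q\,dy\qquad\text{and}\qquad p_j\,dx\otimes\delta_0+(1-p_j)\,dx\otimes\delta_1 .
\]
So $T_j\in\M_2$, and $\sum_jp_j=1$ gives $\sum_jT_j=\partial g_k$. If $T_j$ dominates $h$, then $D^2h$ is diagonal, so $h=h_1(x)+h_2(y)$. The regions $y<0$ and $y>1$ give $h_1''\le\mu_j^+$ and $h_1''\le\mu_j^-$, whence $h_1''=0$. Also $h_2''\le(\inf p_j)\delta_0+(1-\sup p_j)\delta_1=0$. Thus $T_j$ is acyclic.

For the lower bound, let $T$ be any acyclic summand of $\partial g_k$. The entries of $\E T$ satisfy $E_{12}=0$, $0\le E_{11}\le\sum_j\mu_j^+\otimes dy$, and
\[
E_{22}=w_0(x)\,dx\otimes\delta_0+w_1(x)\,dx\otimes\delta_1,\qquad0\le w_0\le1,\quad0\le w_1\le k-1 .
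\]
Test~\eqref{eq:sv} against $\zeta(x)\chi(y/\rho)$, where $\zeta,\chi\in C_c^\infty(\R)$ and $\chi=1$ on $[-1,1]$. The term containing $E_{11}$ is $O(1/\rho)$, so letting $\rho\to\infty$ gives $\int\zeta''(w_0+w_1)\,dx=0$. Hence $w_0+w_1$ is affine and bounded, and so equals a constant $c(T)$.

If $c(T)>1$, then $w_1\ge c(T)-1>0$, and $T$ dominates $(c(T)-1)(y-1)_+$. Acyclicity therefore gives $c(T)\le1$. In any decomposition of $\partial g_k$ into acyclic operators the constants $c(T)$ add up to $k$, so there are at least $k$ summands.
\end{proof}

\begin{remark}
For $d\ge3$, the condition $r(F)=1$ is not the only obstruction to finite length. The cubic map $F(z,t)=(R(z),t^3)=P[1,0,3t^2](z,t)$ is monotone and has $r(F)=3$, yet $\ell(F)=\infty$. Indeed, a finite decomposition would give, by Lemma~\ref{lem:P} with $I=\R$, weights $\alpha_m>0$ and nondecreasing functions $c_m$ with $\sum_m\alpha_mc_m=0$ and $\sum_m\alpha_mc_m^2=3t^2$. The first identity makes every $c_m$ constant, which contradicts the second. We do not have a description of all operators of finite length.
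\end{remark}

\begin{remark}
Several ingredients have precedents. Like the nonlinear example of Borwein and Wiersma~\cite{bw}, the map $R$ combines a radial field with a rotational one. The coupling term in $T_j$ is the saddle operator of the product $-p_j(x)q(y)$, a piecewise affine analogue of the coupling $\sin x\sin y$ used in~\cite{lry,shugart}. Deriving rigidity from~\eqref{eq:second} and~\eqref{eq:sv} is standard for functions of bounded deformation; see~\cite{dpr}. The oscillating perturbation in Lemma~\ref{lem:cube} is a corrugation of the kind used in convex integration~\cite{ms,nash}.
\end{remark}

\end{document}
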